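# Subspace Associative Memories: The Exact Price of a Linear Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace associative memory stores the patterns that satisfy a system of linear equations over the reals, and uses these equations to remove noise. Such memories can hold exponentially many patterns. Parity checks can be imposed on a code without any loss of capacity. This paper asks how much capacity a real equation costs.

For binary patterns of length $n$ whose entries are flipped with probability $p$, we determine the least possible cost exactly. The cheapest equation is $x_1+x_2=0$ when $p$ is below a threshold $p^*\approx0.068$, and a long balanced sum when $p$ is above it. This gives the capacity of subspaces of dimension $n/2$ at every noise level, and of all larger dimensions when $p\le p^*$. We then consider convolutional memories with overlapping clusters of size $\Delta$. Their best rate falls short of the Shannon capacity by $\Theta(1/\Delta)$, and we find the exact constant for flips with $p\ge p^*$ and for erasures of any probability.

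## 1 Introduction

An associative memory must return a stored pattern when it is shown a corrupted copy. Kumar et al. (2011) stored exponentially many patterns by admitting only those that lie in a real subspace. Karbasi et al. (2014) arranged the linear constraints in overlapping clusters, so that a constant fraction of noisy entries can be corrected. They describe the resulting *convolutional* memory as order optimal: it holds $2^{Rn}$ patterns of length $n$, and only the constant $R$ is left to improve.

The design follows sparse-graph codes, with one change. A constraint neuron forms a weighted sum over the reals, whereas a check node adds modulo 2. A code can satisfy a linear number of parity checks and still reach the Shannon capacity $C$. How much of the exponent $R$ does a real constraint use up? The answer governs how the best $R$ depends on the two design parameters of the model, the dimension of the subspace and the size of the clusters.

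We answer this question for binary neurons.

- We prove a sharp inequality for the information lost to $m$ independent real constraints under bit flips. It holds for all $n$, $m$ and $p$ and for arbitrary weights. The extremal constraint changes at $p^*\approx0.068$.
- We deduce that storing every bit twice is the best subspace of dimension $n/2$ at every noise level. For $p\le p^*$ we obtain the capacity for every dimension between $n/2$ and $n$.
- We show that the best rate with clusters of size $\Delta$ is $C-((1+C)\kappa_\infty+o(1))/(\Delta\ln2)$, with $\kappa_\infty$ explicit. This holds for flips with $p\ge p^*$ and for erasures of any probability. For flips with $p<p^*$ we obtain the order $1/\Delta$, but our two constants differ.

Section 2 reviews earlier work and Section 3 fixes the model. The inequalities are stated in Section 4 and their consequences for capacity in Section 5. Section 6 contains the proofs, and Section 7 lists what remains open.

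## 2 Related Work

Work on memories with structured patterns has concentrated on constructions. Karbasi et al. (2013) improved the noise tolerance of the clustered model by spatial coupling. Mazumdar and Rawat (2017) learned sparse real constraints by dictionary learning and corrected $n/\mathrm{polylog}\,n$ adversarial errors. Chaudhuri and Fiete (2019) built Hopfield networks with hidden neurons that implement expander codes, which leaves the subspace model. These papers do not determine the best exponent of a subspace memory.

Two special kinds of real constraints appear in information theory. Tandon et al. (2015) fix the sum of each of a family of disjoint blocks of length $s$, and bound the loss of rate from above by $O(\log s/s)$. Merhav (2011), following Sasamoto, uses random subset sums for compression with side information. We use that device in Theorem 3. For parity checks, the effect of sparsity is well understood: density $\Theta(\log(1/\delta))$ is necessary and sufficient to come within $\delta$ of capacity (Sason and Urbanke, 2003).

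Odlyzko (1988) observed that a subspace of codimension $m$ contains at most $2^{n-m}$ sign vectors. Theorem 1 reduces to this fact as the noise vanishes. Known entropy inequalities for noisy bits (Wyner and Ziv, 1973; Samorodnitsky, 2016) bound the output entropy from below, whereas we need a bound from above. Concentration inequalities of Hanson–Wright type (Rudelson and Vershynin, 2013) can detect a loss of order $m$, but do not give its constant.

Several ideas in our proofs are borrowed. Differentiating an entropy in the noise level is the area theorem of Méasson et al. (2009). Removing a heavy coordinate by induction, and otherwise applying the Brascamp–Lieb inequality to a Fourier integral, is the method of Ball (1989) for sections of the cube. A competition between two equal weights and the Gaussian limit also occurs in Khintchine's inequality (Haagerup, 1981). The comparison of flips with erasures is an instance of the "more capable" order of Körner and Marton (1977). Placing variables on the edges of an expander follows Tanner (1981) and Sipser and Spielman (1996).

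## 3 Problem Formulation

### 3.1 Learning Phase

We take binary neurons. This is the case $Q=2$ of Karbasi et al. (2014), and the representation used in their image experiments. Learning produces a real matrix $W$ with $n$ columns and a vector $b$. The network knows the data only through these constraints, so the stored set is
$$\mathcal X=\{x\in\{\pm1\}^n: Wx=b\}.$$
Allowing $b\neq0$ does not enlarge their model. For any $x^*\in\mathcal X$, the constraints are homogeneous in the $\{0,1\}$-valued variables $(1-x_ix_i^*)/2$.

We write $m=\operatorname{rank}W$ and call $n-m$ the *dimension*. The memory has *cluster size* at most $\Delta$ if every row of $W$ has at most $\Delta$ nonzero entries. Clusters may overlap in any way. For $S\subseteq[n]$, the matrix $W_S$ consists of the columns indexed by $S$.

### 3.2 Recall Phase

A pattern $X$ is corrupted entry by entry, independently, to give the query $Y$. We consider two kinds of noise. Each has a Shannon capacity $C$, in bits, and a parameter $u\in(0,1)$. Below, $h_2$ is the binary entropy in bits.

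| Noise | $C$ | $u$ |
|---|---|---|
| flip with probability $p\in(0,1/2)$ | $1-h_2(p)$ | $(1-2p)^2$ |
| erasure with probability $\epsilon\in(0,1)$ | $1-\epsilon$ | $1-\epsilon$ |

On binary neurons, the capped $\pm1$ noise of Karbasi et al. (2014) is a flip with $p=p_e/2$. The *recall error* is the probability that the best estimate of $X$ from $Y$ is wrong, for $X$ uniform on $\mathcal X$. Our upper bounds on capacity therefore apply to every recall algorithm.

### 3.3 Capacity

A sequence of memories with $n\to\infty$ *achieves rate* $R$ if $\frac1n\log_2|\mathcal X|\to R$ and the recall error tends to zero. Let $R_{\dim}(r)$ be the supremum of the rates achieved with dimension at most $rn$. Let $R_{\rm cl}(\Delta)$ be the supremum of the rates achieved with cluster size at most $\Delta$.

Rates are in bits, while $H$ and $I$ denote entropy and mutual information in nats. The *deficit* of a random pattern $X$ is
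$$D=nC\ln2-I(X;Y)\ge0 .$$
For flips, $D=n\ln 2-H(Y)$. If a sequence achieves rate $R$ and $X$ is uniform on $\mathcal X$, then Fano's inequality gives
$$D\le (C-R)\,n\ln2+o(n).\tag{1}$$

## 4 The Price of a Constraint

Define
$$\kappa_2(u)=\frac{1+u}2\ln(1+u)+\frac{1-u}2\ln(1-u),\qquad \kappa_\infty(u)=\frac12\Big(\ln\frac1{1-u}-u\Big).$$
Under flips, these are the deficits of a uniform solution of $x_1+\dots+x_s=0$ for $s=2$ and for even $s\to\infty$. They are equal at a single point $u^*\approx0.7465$ of $(0,1)$, which corresponds to $p^*\approx0.068$. The smaller one is $\kappa_2$ for $p<p^*$ and $\kappa_\infty$ for $p>p^*$.

**Theorem 1.** *Let $X$ be any random vector in $\{\pm1\}^n$ with $WX=b$, and let $m=\operatorname{rank}W$. Under flips,*
$$D\ge m\min\{\kappa_2(u),\kappa_\infty(u)\}.$$
*If $m\ge n/2$, then $D\ge m\kappa_2(u)$. For every $p$, both constants are the best possible.*

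The loss has a simple source. In each direction normal to the subspace, the query has variance $1-u$, while a uniform sign vector has variance 1. The relative entropy between centered normal laws with these variances is $\kappa_\infty(u)$. A constraint that is far from Gaussian can be cheaper, and the theorem says that duplicating a neuron, up to sign, is then the cheapest choice.

For erasures, constraints that survive the restriction to a random set of columns always cost the Gaussian price.

**Theorem 2.** *Let $X$ be any random vector in $\{\pm1\}^n$ with $WX=b$. Let $S\subseteq[n]$ contain each index independently with probability $\epsilon$. Under erasures of probability $\epsilon$,*
$$D\ge\kappa_\infty(1-\epsilon)\;\mathbb E\operatorname{rank}W_S .$$
*The same bound holds under flips if $\epsilon=h_2(p)$.*

## 5 Pattern Retrieval Capacity

### 5.1 Dimension of the Subspace

**Theorem 3.** *Under flips,*
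$$R_{\dim}(r)=C-(1-r)\frac{\kappa_2(u)}{\ln2}$$
*for $r=1/2$ and every $p$, and for $1/2\le r\le1$ and $p\le p^*$. For $p>p^*$, as $r\to1$,*
$$R_{\dim}(r)=C-(1-r)\frac{\kappa_\infty(u)+o(1)}{\ln2}.$$

For example, at $p=0.11$ the Shannon capacity is $0.500$. The best memory of dimension $n/2$ has rate $0.357$.

### 5.2 Size of the Clusters

**Theorem 4.** *Under erasures of any probability, and under flips with $p\ge p^*$,*
$$R_{\rm cl}(\Delta)=C-\frac{(1+C)\,\kappa_\infty(u)+o(1)}{\Delta\ln2}\qquad(\Delta\to\infty).\tag{2}$$
*Under flips with $p<p^*$, the right side of (2) is a lower bound on $R_{\rm cl}(\Delta)$. It becomes an upper bound when $\kappa_\infty(u)$ is replaced by $\max\{\kappa_2(u),\kappa_\infty(C)\}$.*

At $p=0.11$ the gap to capacity is about $0.356/\Delta$. In general, a gap $\delta$ requires clusters of size $\Theta(1/\delta)$, which is exponentially larger than the degree needed by parity checks. For $p<p^*$, the ratio of our two constants tends to 1 both as $p\to0$ and as $p\to p^*$.

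The factor $1+C$ comes from the number of constraints that exact recall requires.

**Lemma 5.** *Suppose that memories of cluster size at most $\Delta$ achieve rate $R$ under either kind of noise. For every fixed $\epsilon\in(0,1]$ and $S$ as in Theorem 2,*
$$\mathbb E\operatorname{rank}W_S\ge\frac{(1+R-o(1))\,n}{\Delta+2/\epsilon}\qquad(n\to\infty).$$

The matching construction has one constraint per cluster. Take a $d$-regular expander on $L$ vertices. Put one *shared* neuron on each edge and $k$ *private* neurons at each vertex, where $d+k=\Delta$. A vertex with shared neurons $x_1,\dots,x_d$ and private neurons $z_0,\dots,z_{k-1}$ imposes
$$w_0+\sum_{j=1}^dw_jx_j=\sum_{j=0}^{k-1}2^jz_j,\tag{3}$$
with its own integer weights $w_0,\dots,w_d$. About $Cn$ of the neurons will be shared, so an average neuron belongs to about $1+C$ clusters.

**Lemma 6.** *Under either kind of noise, at any level, memories of the form (3) achieve a rate of at least the right side of (2). For fixed $\Delta$, their recall error is $e^{-\Omega(n)}$.*

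Since the error is exponentially small, one can place copies with $O(\log n)$ neurons side by side and search each copy exhaustively. The same rate is thus achieved with recall in polynomial time, where the degree depends on $\Delta$ and on the noise.

## 6 Analysis

Throughout, $Z$ is a standard normal variable. Put
$$\phi(t)=\sum_{j\ge1}\frac{t^j}{2j(2j-1)},\qquad \psi(t)=2t\phi'(t)=\int_0^1\frac{t\,dz}{1-z^2t}.$$
A sign with mean $\mu$ has entropy $\ln2-\phi(\mu^2)$. Both functions are increasing and convex on $[0,1)$. Also $\phi(t)\ge t/2$, $\phi(1)=\ln2$ and $\kappa_2(u)=\phi(u^2)$. All decimals below come from evaluating the displayed formulas.

### 6.1 Proof of Theorem 1

We have $\kappa_2'(u)=\operatorname{artanh}u$ and $\kappa_\infty'(u)=u/(2(1-u))$. The difference $\kappa_\infty-\kappa_2$ and its derivative vanish at 0. Its second derivative has the sign of $3u-1$, and it tends to infinity as $u\to1$. So it has one zero $u^*$ in $(0,1)$, where it turns from negative to positive. Since $\kappa_\infty(3/4)=0.3181\ldots$ and $\kappa_2(3/4)=0.3163\ldots$, we have $u^*<3/4$.

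**Step 1: predicting one neuron.** Let $P$ be the orthogonal projection onto the row space of $W$, and let $c_i=P_{ii}$. Then $0\le c_i\le1$ and $\sum_ic_i=m$. Put $N_i=\mathbb E[X_i\mid Y_{-i}]$, where $Y_{-i}$ omits entry $i$.

Suppose $c_i>0$. The $i$-th entry of $PX$ is constant and $\sum_jP_{ij}^2=c_i$. Hence
$$X_i=a_0+\sum_{j\ne i}a_jX_j,\qquad\text{with}\quad\sum_{j\ne i}a_j^2=\frac{1-c_i}{c_i}.$$
The variable $T=a_0+u^{-1/2}\sum_{j\ne i}a_jY_j$ satisfies $\mathbb E[T\mid X]=X_i$ and $\mathbb ET^2=1+\frac{(1-c_i)(1-u)}{c_iu}$. Since $1=\mathbb E[X_iT]=\mathbb E[N_iT]$, the Cauchy–Schwarz inequality gives
$$\mathbb EN_i^2\ge\frac{c_iu}{c_iu+(1-c_i)(1-u)}.\tag{4}$$
This is trivially true for $c_i=0$ as well. If $D_{-i}$ is the deficit of $X_{-i}$, the chain rule gives
$$D=D_{-i}+\mathbb E\,\phi(uN_i^2).\tag{5}$$

If $c_i\ge1/2$, then $\mathbb EN_i^2\ge u$, so the last term of (5) is at least $\kappa_2(u)$ by Jensen's inequality. The vector $X_{-i}$ satisfies $m-1$ independent affine constraints. By induction on $m$, it is enough to prove the first bound when all $c_i<1/2$. This assumption is used only in Steps 3 and 4.

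**Step 2: varying the noise.** Regard $D$ as a function of $u$, with $D(0)=0$. Give each entry its own noise parameter and differentiate (5) in the parameter of entry $i$, on which $D_{-i}$ and $N_i$ do not depend. Summing over $i$ gives $D'(u)=\frac1{2u}\sum_i\mathbb E\,\psi(uN_i^2)$. By Jensen's inequality and (4),
$$D'(u)\ge\sum_ic_i\,g(c_i,u),\qquad g(c,u)=\frac u2\int_0^1\frac{dz}{1-u-c(1-2u+z^2u^2)}.\tag{6}$$
The denominator is positive for $0\le c\le1$, so $g$ is convex in $c$. Direct integration gives
$$g(0,u)=\kappa_\infty'(u),\quad\partial_cg(0,u)=\Gamma'(u),\quad g(\tfrac12,u)=\kappa_2'(u),\quad\partial_cg(\tfrac12,u)=2\Theta'(u),$$
where
$$\Gamma(u)=\ln\frac1{1-u}-\frac u{3(1-u)}-\frac{2u}3+\frac{u^2}{12},\qquad\Gamma'(u)=\frac{u(1-2u+u^2/3)}{2(1-u)^2},$$
$$\Theta(u)=\frac u2-\ln(1+u)+\frac{1-u^2}2\operatorname{artanh}u,\qquad\Theta'(u)=u\Big(\frac1{1+u}-\operatorname{artanh}u\Big).$$
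Each of $\Gamma'$ and $\Theta'$ changes sign once, from positive to negative, at a point below $0.7$. Moreover,
$$\Gamma(0.7)=0.00036\ldots,\qquad\Gamma(3/4)=-0.0668\ldots,\qquad\Theta(3/4)=0.028\ldots$$
Thus $\Gamma\ge0$ on $[0,0.7]$ and $\Theta\ge0$ on $[0,3/4]$. The tangents to $g$ at $c=0$ and $c=1/2$ give
$$g(c,u)\ge\kappa_\infty'(u)+c\,\Gamma'(u),\tag{7}$$
$$g(c,u)\ge\kappa_2'(u)\qquad\text{for }c\le\tfrac12,\ u\ge0.7.\tag{8}$$
Integrating (6) with (7) shows that $D(u)\ge m\kappa_\infty(u)$ for $u\le0.7$.

**Step 3: a stronger estimate at $u=0.7$.** We claim that $D(0.7)\ge\sum_ic_iK_i$, where
$$K_i\ge\kappa_2(0.7)\ \text{ if }c_i\ge\tfrac14,\qquad K_i\ge\kappa_\infty(0.7)+0.07c_i\ \text{ if }c_i<\tfrac14.\tag{9}$$
In this step $u=0.7$ and $\theta=1-u$. Indices with $c_i=0$ are ignored.

Let the rows of $V$ be an orthonormal basis of the row space of $W$. Its columns $v_i\in\mathbb R^m$ satisfy $\|v_i\|^2=c_i$ and $\sum_iv_iv_i^\top=I$. Since $VX$ is a constant vector $b'$, the vector $VY-\sqrt u\,b'$ has mean zero and covariance $\theta I$. For numbers $\beta_i\in(0,2\theta]$ to be chosen, put
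$$B=\sum_i\beta_iv_iv_i^\top,\qquad f(y)=-\tfrac12(Vy-\sqrt u\,b')^\top B^{-1}(Vy-\sqrt u\,b').$$
The deficit is the relative entropy of $Y$ with respect to a uniform sign vector $U$. Therefore
$$D\ge\mathbb Ef(Y)-\ln\mathbb Ee^{f(U)}=-\tfrac\theta2\operatorname{tr}B^{-1}-\ln\mathbb Ee^{f(U)}.$$

We use the geometric Brascamp–Lieb inequality (Ball, 1989). If unit vectors $e_i$ and numbers $c_i>0$ satisfy $\sum c_ie_ie_i^\top=I$, then $\int\prod F_i(\langle e_i,\xi\rangle)^{c_i}d\xi\le\prod(\int F_i)^{c_i}$ for all integrable $F_i\ge0$ on $\mathbb R$. Write $e^f$ as a Fourier integral, and take $e_i=v_i/\sqrt{c_i}$ and $F_i(t)=|\cos(\sqrt{c_i}\,t)|^{1/c_i}e^{-\beta_it^2/2}$. This gives
$$\mathbb Ee^{f(U)}\le\frac{\sqrt{\det B}}{(2\pi)^{m/2}}\int\prod_i|\cos\langle v_i,\xi\rangle|\,e^{-\xi^\top B\xi/2}d\xi\le\sqrt{\det B}\,\prod_i\Big(\beta_i^{-1/2}\,\mathbb E|\cos\lambda_iZ|^{1/c_i}\Big)^{c_i},$$
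where $\lambda_i^2=c_i/\beta_i$.

The function $\chi(\beta)=-\frac12\ln\beta-\frac\theta{2\beta}$ is concave on $(0,2\theta]$. A unit eigenvector $\omega$ of $B$ has eigenvalue $\sum_i\beta_i\langle v_i,\omega\rangle^2$, a convex combination of the $\beta_i$. Applying Jensen's inequality and summing over an eigenbasis gives $\operatorname{tr}\chi(B)\ge\sum_ic_i\chi(\beta_i)$. Altogether,
$$D\ge\sum_ic_iK(1/c_i,\lambda_i),\qquad K(s,\lambda)=-\frac{\theta s\lambda^2}2-\ln\mathbb E|\cos\lambda Z|^s.$$
The condition $\beta_i\le2\theta$ reads $s\lambda^2\ge5/3$. It remains to choose $\lambda$ for each $s\ge2$.

*The case $2\le s\le4$.* Put $q=e^{-2\lambda^2}$, so that $\mathbb E\cos(2j\lambda Z)=q^{j^2}$. Then
$$\mathbb E\cos^2\lambda Z=\frac{1+q}2,\qquad\mathbb E|\cos\lambda Z|^3\le\frac4{3\pi}\Big(1+\frac{6q}5+\frac{6q^4}{35}\Big),\qquad\mathbb E\cos^4\lambda Z=\frac{3+4q+q^4}8.$$
The middle bound comes from the series $|\cos t|^3=\frac4{3\pi}+\frac{24}\pi\sum_{j\ge1}\frac{(-1)^j\cos2jt}{(4j^2-1)(4j^2-9)}$. After taking expectations, its terms with $j\ge3$ alternate, decrease in size and begin with a negative one. We obtain the following values.

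| Range of $s$ | $q$ | $K$ at the left end | $K$ at the right end |
|---|---|---|---|
| $[2,3]$ | $3/17$ | exactly $\kappa_2(0.7)=0.2704\ldots$ | $\ge0.274$ |
| $[3,4]$ | $1/4$ | $\ge0.282$ | $\ge0.276$ |

In both rows $s\lambda^2\ge1.73$. By Hölder's inequality, $K$ is concave in $s$ for fixed $\lambda$. This proves the first half of (9).

*The case $s>4$.* Take $s\lambda^2=u/\theta=7/3$. For $|t|\le\pi/2$ we have $\cos t\le e^{-t^2/2-t^4/12}$. Hence, for all $t$,
$$|\cos t|^s\le e^{-st^2/2-st^4/12}+\sum_{j\ne0}e^{-s(t-j\pi)^2/2}.$$
Since $1+s\lambda^2=1/\theta$, Gaussian integration and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$\frac{\mathbb E|\cos\lambda Z|^s}{\sqrt\theta}\le\mathbb Ee^{-u^2Z^4/(12s)}+2\sum_{j\ge1}e^{-\theta\pi^2sj^2/2}\le1-\frac{u^2}{4s}+\frac{105u^4}{288s^2}+2\sum_{j\ge1}e^{-\theta\pi^2sj^2/2}.$$
Here $u^2/4=0.1225$, and for $s\ge4$ each of the last two terms is at most $0.022/s$. So $K\ge-\frac u2-\frac12\ln\theta+0.07/s$, which is the second half of (9).

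**Step 4: the range $u>0.7$.** By (6) and Step 3,
$$D(u)\ge\sum_ic_iA_i(u),\qquad A_i(u)=K_i+\int_{0.7}^ug(c_i,t)\,dt.$$
If $c_i\ge1/4$, then $A_i(u)\ge\kappa_2(u)$ by (8) and (9). If $c_i<1/4$ and $u\le3/4$, then (7) and (9) give
$$A_i(u)\ge\kappa_\infty(u)+c_i\big(0.07+\Gamma(u)-\Gamma(0.7)\big)\ge\kappa_\infty(u).$$
In particular $A_i(3/4)\ge\kappa_2(3/4)$, so (8) gives $A_i(u)\ge\kappa_2(u)$ for $u\ge3/4$. In every case $A_i\ge\min\{\kappa_2,\kappa_\infty\}$, and the first bound follows.

**Step 5: the case $m\ge n/2$.** For $u\ge3/4$ the second bound is the same as the first. Let $u<3/4$, allow any $c_i\in[0,1]$, and put $G(c)=\int_0^uc\,g(c,t)\,dt$. By (6), $D\ge\sum_iG(c_i)$. The tangent to $G$ at $1/2$ is
$$G_0(c)=c\,\kappa_2(u)+(c-\tfrac12)\Theta(u).$$
A function $c/(a+a'c)$ with $a>0$ has nonnegative third derivative, so $G'''\ge0$. Hence
$$\frac{G(c)-G_0(c)}{(c-1/2)^2}=\int_0^1(1-t)\,G''\big(\tfrac12+t(c-\tfrac12)\big)\,dt$$
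is nondecreasing in $c$. Its value at $c=0$ is $2\Theta(u)\ge0$, so $G\ge G_0$ on $[0,1]$. Summing over all $n$ indices gives $D\ge m\kappa_2(u)+(m-n/2)\Theta(u)\ge m\kappa_2(u)$.

**Step 6: sharpness.** Let $X$ be uniform on the solutions of $x_1+\dots+x_s=0$, with $s$ even. For $s=2$ we have $m=n/2$ and $D=\kappa_2(u)$.

In general, the density of $Y$ with respect to $U$ at a point $y$ is the probability that a noisy copy of $y$ has sum zero, divided by $\Pr(\sum U_i=0)$. By the local limit theorem for independent signs, this density equals
$$(1-u)^{-1/2}\exp\Big(-\frac{u(\sum y_i)^2}{2(1-u)s}\Big)+o(1)$$
uniformly in $y$ as $s\to\infty$. It is bounded, so the central limit theorem shows that $D$ tends to the relative entropy of $N(0,1-u)$ with respect to $N(0,1)$. This is $\kappa_\infty(u)$. ∎

### 6.2 Proof of Theorem 2

Let $P_S$ be the orthogonal projection onto the row space of $W_S$. We first show that every $x\in\{\pm1\}^n$ satisfies
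$$\mathbb E\|P_Sx_S\|^2\ge(1-\epsilon)\,\mathbb E\operatorname{rank}W_S.\tag{10}$$

We may assume that $W$ has exactly $m\ge1$ rows. Call its columns $v_i$, and put $\Sigma=\delta I+\sum_{i\in S}v_iv_i^\top$ with $\delta>0$. Regard $\delta I$ as the contribution of $m$ extra columns that are always present. For $a\in\mathbb R^m$, the Cauchy–Binet formula and a Gaussian integral give
$$a^\top\Sigma^{-1}a=\frac{\det(\Sigma+aa^\top)-\det\Sigma}{\det\Sigma}=\sum_{|J|=m-1}\int_{\mathbb C^m}\mathbf 1\{J\text{ is present}\}\,e^{-z^*\Sigma z}\,\det(v_J,a)^2\,\frac{dz}{\pi^m},$$
where $J$ runs over sets of ordinary and extra columns.

Fix $J$ and $z$, and reweight the law of $S$ by $\mathbf 1\{J\text{ is present}\}e^{-z^*\Sigma z}$. This weight is a product over the columns, so the events $i\in S$ remain independent. For $i\notin J$ the new probability $\pi_i$ is at most $\epsilon$. The numbers $\alpha_i=\det(v_J,v_i)$ vanish for $i\in J$. A second moment is at least a variance, so under the new law
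$$\tilde{\mathbb E}\Big(\sum_{i\in S}x_i\alpha_i\Big)^2\ge\sum_i\pi_i(1-\pi_i)\alpha_i^2\ge(1-\epsilon)\,\tilde{\mathbb E}\sum_{i\in S}\alpha_i^2.$$
Summing over $J$ and integrating over $z$ gives
$$\mathbb E\,(W_Sx_S)^\top\Sigma^{-1}(W_Sx_S)\ge(1-\epsilon)\,\mathbb E\sum_{i\in S}v_i^\top\Sigma^{-1}v_i.$$
Letting $\delta\to0$ yields (10).

Now let $S$ be the erased set, so that $D(\epsilon)=\mathbb E_S[\,|S^c|\ln2-H(X_{S^c})]$ and $D(1)=0$. Put $\mu=\mathbb E[X_S\mid S,X_{S^c}]$. The observed entries determine $W_SX_S$, and hence $P_SX_S$. Thus $P_S\mu=P_SX_S$. Differentiating one entry at a time and using (10),
$$-D'(\epsilon)=\frac1\epsilon\,\mathbb E\sum_{i\in S}\phi(\mu_i^2)\ge\frac{\mathbb E\|P_SX_S\|^2}{2\epsilon}\ge\frac{1-\epsilon}{2\epsilon}\,\mathbb E\operatorname{rank}W_S.$$
The expected rank is nondecreasing in $\epsilon$, and $\int_\epsilon^1\frac{1-t}{2t}dt=\kappa_\infty(1-\epsilon)$. This proves the bound for erasures.

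For flips, replace the noise on one entry at a time by an erasure of probability $h_2(p)$. Both channels have capacity $C=\phi(u)/\ln2$. With $N_i=\mathbb E[X_i\mid Y_{-i}]$, the term $I(X;Y_i\mid Y_{-i})$ changes from $\phi(u)-\mathbb E\phi(uN_i^2)$ to $\phi(u)-C\,\mathbb E\phi(N_i^2)$. Chebyshev's sum inequality for the nonincreasing sequences $u^j$ and $t^j$ gives $\phi(ut)\phi(1)\ge\phi(u)\phi(t)$. So no replacement decreases $I(X;Y)$, and the deficit under flips is at least the deficit under erasures. ∎

### 6.3 Proof of Theorem 3

The upper bounds follow from (1) and Theorem 1.

For the lower bounds, fix an even $s$ with $s(1-r)\le1$, and let $n$ be a multiple of $s$. Require each of $\lceil(1-r)n\rceil$ disjoint groups of $s$ neurons to have sum zero. Let $X$ be uniform on the resulting set $\mathcal B$. If $\kappa_s$ is the deficit of one group, then
$$I(X;Y)=n\big(C\ln2-(1-r)\kappa_s\big)+O(1).$$

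Fix $\eta>0$, put $K=\lceil e^{H(X|Y)+2\eta n}\rceil$, and draw $w$ uniformly from $\{1,\dots,K\}^n$. By the law of large numbers, with probability $1-o(1)$ at most $e^{H(X|Y)+\eta n}$ points of $\mathcal B$ are at least as likely as $X$ given $Y$. Each such $x'\ne X$ satisfies $\langle w,x'\rangle=\langle w,X\rangle$ with probability at most $1/K$. So for some $w$, the pair $(Y,\langle w,X\rangle)$ determines $X$ with error $o(1)$.

The sum $\langle w,X\rangle$ takes at most $2nK+1$ values. Its level sets of size at least $|\mathcal B|/(4nK+2)$ therefore carry at least half of the probability, and one of them has recall error $o(1)$. This level set is a memory of dimension at most $rn$ with at least $e^{I(X;Y)-3\eta n}$ patterns, for large $n$. Hence $R_{\dim}(r)\ge C-(1-r)\kappa_s/\ln2$. Take $s=2$ for the first statement. For the second, let $s\to\infty$ as $r\to1$ and use Step 6 of Section 6.1. ∎

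### 6.4 Proof of Theorem 4

The lower bound is Lemma 6. For the upper bounds, suppose that rate $R$ is achieved. Combining (1) and Lemma 5 with Theorem 1 or Theorem 2 gives
$$(C-R)\ln2\ge\frac{(1+R)\,\kappa}{\Delta+2/\epsilon},\qquad\text{that is,}\qquad C-R\ge\frac{(1+C)\,\kappa}{(\Delta+2/\epsilon)\ln2+\kappa}.$$
Theorem 1 gives this for flips, with $\epsilon=1$ and $\kappa=\min\{\kappa_2(u),\kappa_\infty(u)\}$. Theorem 2 gives it for both kinds of noise, with $\epsilon=1-C$ and $\kappa=\kappa_\infty(C)$. Since $u=C$ for erasures, all the stated bounds follow. ∎

### 6.5 Proof of Lemma 5

Call a stored pattern *isolated* if no other stored pattern is within Hamming distance $\Delta$ of it. We first show that almost all stored patterns are isolated.

Among the non-isolated patterns, take a maximal family of disjoint pairs at distance at most $2\Delta$. Each unpaired one has a neighbor within distance $\Delta$. By maximality, these neighbors are paired and distinct. So there are at most four non-isolated patterns per pair.

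The noisy copies of the two members of a pair can be coupled to coincide with probability at least $a^{2\Delta}$, where $a$ is $2p$ or the erasure probability. Their two error probabilities therefore sum to at least $a^{2\Delta}$. Since the recall error tends to zero, the set $\mathcal X_0$ of isolated patterns has size $(1-o(1))|\mathcal X|$.

Next fix $F\subseteq[n]$, and choose rows of $W_F$ that form a basis of its row space. Every neuron of $F$ occurs in a chosen row, since a zero column would leave no pattern isolated. Let $F_2$ be the set of neurons of $F$ that occur in at least two chosen rows. Then $\Delta\operatorname{rank}W_F\ge|F|+|F_2|$.

Suppose that stored patterns $x\ne x'$ agree on $F^c\cup F_2$. Pick a chosen row on whose support they differ, and change $x$ to $x'$ on that support only. The change is annihilated by every chosen row, and hence by $W$. So $x$ is not isolated. It follows that $|\mathcal X_0|\le2^{|F^c|+|F_2|}$, and therefore
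$$\Delta\operatorname{rank}W_F+2|F^c|\ge n+\log_2|\mathcal X_0|=(1+R-o(1))n.\tag{11}$$

Apply (11) to the set $F$ of all columns lying in the span of $W_S$, so that $\operatorname{rank}W_F=\operatorname{rank}W_S$. Let $\pi_i$ be the probability that column $i$ is outside the span of $W_{S\setminus\{i\}}$. Then $\mathbb E|F^c|\le\sum_i\pi_i$. Also, $\epsilon\sum_i\pi_i$ is the expected number of columns of $W_S$ outside the span of the others, which is at most $\mathbb E\operatorname{rank}W_S$. Taking expectations in (11) finishes the proof. ∎

### 6.6 Proof of Lemma 6

Fix $\eta>0$. In this proof $o(1)$ refers to $\Delta\to\infty$, with the noise and $\eta$ fixed, uniformly in $L$.

**Step 1: the noise.** Put $M_i=(1-2p)Y_i$ for flips. For erasures put $M_i=Y_i$, reading an erased entry as 0. The likelihood of a pattern $x'$ is proportional to $\prod_i(1+M_ix_i')/2$. If $x$ is the true pattern, the variables $\zeta_i=M_ix_i$ are i.i.d., with $\mathbb E\zeta_i=\mathbb E\zeta_i^2=u$. The variables $\iota_i=-\ln\frac{1+\zeta_i}2$ are bounded and have mean $h=(1-C)\ln2$.

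Put $\tau_1=u(1-u)$ and $\tau_2=\tau_1/(1+u)$. The function $f_0(t)=\frac u2(t^2/\tau_1-1)$ satisfies $\mathbb Ef_0(\sqrt{\tau_1}Z)=0$ and $\mathbb Ee^{f_0(\sqrt{\tau_2}Z)}=e^{-u/2}\sqrt{1+u}$. Truncating and recentering it gives a bounded Lipschitz function $f$ with
$$\mathbb Ef(\sqrt{\tau_1}Z)=0,\qquad\frac{\mathbb Ee^{f(\sqrt{\tau_2}Z)}}{\sqrt{1-u^2}}<e^{\kappa_\infty(u)+\eta}.\tag{12}$$

**Step 2: the ensemble.** Set
$$k=\Big\lfloor\frac{1-C}{1+C}\Delta-\Delta^{4/5}\Big\rfloor,\quad d=\Delta-k,\quad\nu=k+\frac d2,\quad\Lambda=e^{h\nu+\kappa_\infty(u)+4\eta},\quad\sigma=\frac{2\Lambda}{\sqrt{2\pi d}}.$$
Then $n=\nu L$ and $\nu=\frac\Delta{1+C}-\frac12\Delta^{4/5}+O(1)$. It follows that $2^k/\sigma\le2^{-\Delta^{4/5}/2}$ for large $\Delta$.

For all large even $L$ there is a simple $d$-regular graph on $L$ vertices with second eigenvalue at most $2\sqrt d$ (Friedman, 2008). For every partition $(A,B)$ of its vertices, the number of crossing edges satisfies
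$$e(A,B)\ge(d-2\sqrt d)\,|A||B|/L.\tag{13}$$

Let $w\in\mathbb Z^{d+1}$ be obtained by rounding $\sigma Z_0,\dots,\sigma Z_d$, with independent standard normal $Z_j$. Call $w$ *good* if both of the following hold:

- $\sum_{j=0}^dw_j$ is odd;
- $|\sum_{j\ge1}a_jw_j|\ge2^k$ for every nonzero $a\in\{0,\pm1\}^d$ with at most $d^{3/4}$ nonzero entries.

Each vertex draws its weights independently, conditioned on being good. This law is invariant under sign changes of $w_1,\dots,w_d$. So, when studying a fixed pattern, we may assume that its shared neurons all equal $+1$. The right side of (3) takes each odd value in $(-2^k,2^k)$ exactly once.

**Step 3: a local estimate.** Here $w$ is not conditioned. Fix $\zeta\in[-1,1]^{d+1}$ and put $G=\langle w,\zeta\rangle/(\sigma\sqrt d)$. Split $\{0,\dots,d\}$ into $q\in\{1,2\}$ nonempty blocks $I_a$, and fix integers $s_a$ with $|s_a|\le2^k$. For $\Psi\in\{1,f,e^f\}$ we claim that, uniformly in these choices,
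$$\mathbb E\Big[\Psi(G)\prod_a\mathbf 1\Big\{\sum_{j\in I_a}w_j=s_a\Big\}\Big]=\frac{\mathbb E\Psi(\sqrt\tau Z)+o(1)}{\prod_a\sigma\sqrt{2\pi|I_a|}},\tag{14}$$
where $\tau d$ is the squared distance from $\zeta$ to the span of the indicator vectors of the blocks.

To see this, condition on all weights except one in each block. The remaining weights are then forced. A weight takes an integer value $t$ with probability $\sigma^{-1}(\varphi(t/\sigma)+O(1/\sigma))$, where $\varphi$ is the standard normal density. Both $\varphi$ and $\Psi$ are bounded and Lipschitz, so undoing the rounding changes the left side of (14) by $O(d\sigma^{-q-1})$, which is negligible.

What remains is the joint density of the Gaussian block sums at $(s_a)$, multiplied by the conditional mean of $\Psi(G)$ for unrounded weights. Since $|s_a|=o(\sigma)$, the density is $(1+o(1))/\prod_a\sigma\sqrt{2\pi|I_a|}$. The conditional law of $G$ is normal with mean $o(1)$ and variance $\tau$. This proves (14).

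**Step 4: the number of patterns.** Let $s$ be odd with $|s|<2^k$. No weight takes a given value with probability above $1/\sigma$. A union bound over the vectors $a$ therefore gives
$$\Pr\Big(\sum_jw_j=s,\ w\text{ not good}\Big)\le(2d+1)^{d^{3/4}}\,\frac{2^{k+1}}{\sigma^2}=o\Big(\frac1{\sigma\sqrt d}\Big).$$
Together with (14), this shows that
$$\Pr\Big(\sum_jw_j=s,\ w\text{ good}\Big)=\frac{1+o(1)}{\sigma\sqrt{2\pi d}}.\tag{15}$$
The parity condition gives $\Pr(w\text{ good})\le\frac12+o(1)$. So a fixed pattern satisfies each constraint with probability at least $(1-o(1))/\Lambda$, and
$$\mathbb E|\mathcal X|\ge2^n(e^{-\eta}/\Lambda)^L.\tag{16}$$

Fix $x$ and condition on $x\in\mathcal X$. The weight vectors of different vertices remain independent. Call $x'\in\mathcal X\setminus\{x\}$ a *rival* if it is at least as likely as $x$ given a noisy copy of $x$. Steps 5–7 show that, for fixed large $\Delta$, a rival exists with probability at most $\delta_L=e^{-\Omega(L)}$, uniformly in $x$.

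This suffices. If $P_{\rm err}$ is the recall error, it gives $\mathbb E[|\mathcal X|P_{\rm err}]\le\delta_L\mathbb E|\mathcal X|$. Hence some choice of weights has $|\mathcal X|(1-P_{\rm err}/(2\delta_L))\ge\frac12\mathbb E|\mathcal X|$. For this choice $P_{\rm err}\le2\delta_L$, and by (16) the rate as $L\to\infty$ is at least
$$C-\frac{\kappa_\infty(u)+5\eta}{\nu\ln2}.$$
Since $\nu\sim\Delta/(1+C)$ and $\eta$ is arbitrary, the lemma follows.

**Step 5: where a rival can differ.** For $x'\in\mathcal X\setminus\{x\}$, let $A$ be the set of vertices at which $x$ and $x'$ differ on a shared neuron, and let $B$ be its complement. The shared neurons of a vertex determine its private ones. So $A\ne\emptyset$, and the patterns differ only on the set $N(A)$ formed by the private neurons of $A$ and the edges inside $A$.

By goodness, they differ on more than $d^{3/4}$ edges at each vertex of $A$. By (13), the average degree inside $A$ is at most $2\sqrt d+d|A|/L$. Hence $|A|\ge\frac12d^{-1/4}L$, and (13) then gives $e(A,B)\ge\frac14d^{3/4}|B|$. Thus
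$$|N(A)|=\nu|A|-\tfrac12e(A,B)\le\nu|A|-\tfrac18d^{3/4}|B|.\tag{17}$$
Call a set $A$ *admissible* if it satisfies (17).

**Step 6: a typical event.** Let $G_\ell$ be the variable $G$ formed from the weights of vertex $\ell$ and the values $\zeta_j$ on its edges, with $\zeta_0=0$. Put $\gamma=hd^{3/4}/16$. Let $\mathcal T$ be the event that
$$\sum_\ell f(G_\ell)\ge-\eta L\qquad\text{and}\qquad\sum_{i\in N(A)}\iota_i\le h\nu|A|+\eta L-\gamma|B|\ \text{ for all admissible }A.$$
We show that $\Pr(\mathcal T^c)=e^{-\Omega(L)}$.

With one block, the variance $\tau$ in (14) tends to $\tau_1$ in probability. So (12), (14) and (15) give $\mathbb Ef(G_\ell)=o(1)$. Each weight vector and each $\zeta_i$ affects at most two terms of $\sum_\ell f(G_\ell)$. The bounded differences inequality therefore handles the first condition.

For the second, Hoeffding's inequality gives $\sum_{i=1}^n(\iota_i-h)\le\eta L/2$ except with probability $e^{-\Omega(L)}$. The complement of $N(A)$ has at most $\Delta|B|$ neurons. Chernoff's bound with parameter $d^{-1/2}$ gives
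$$\Pr\Big(\sum_{i\notin N(A)}(h-\iota_i)>\frac{\eta L}2+\gamma|B|\Big)\le\exp\Big(-\frac{\eta L}{2\sqrt d}-\Big(\frac{hd^{1/4}}{16}-O(1)\Big)|B|\Big).$$
The sum of these bounds over all $B$ is at most $e^{-\eta L/(2\sqrt d)}(1+e^{-hd^{1/4}/17})^L=e^{-\Omega(L)}$. Outside these events, $\sum_{i\in N(A)}\iota_i\le h|N(A)|+\eta L+\gamma|B|$, and (17) yields the second condition.

**Step 7: counting rivals.** Fix an admissible $A$. Given the noise, draw an auxiliary pattern $X'$, independently of the weights. It equals $x$ outside $N(A)$. Inside $N(A)$ its entries are independent, with $\Pr(X_i'=x_i)=(1+\zeta_i)/2$. Any rival with vertex set $A$ is drawn with probability at least $\exp(-\sum_{i\in N(A)}\iota_i)$.

Let $\mathcal E_\ell$ be the event that $X'$ satisfies the constraint of $\ell$ and differs from $x$ on an edge at $\ell$. The two conditions in $\mathcal T$ give
$$\Pr(\mathcal T,\text{ some rival has set }A)\le e^{h\nu|A|+2\eta L-(\gamma-\|f\|_\infty)|B|}\;\mathbb E\prod_{\ell\in A}e^{f(G_\ell)}\mathbf 1\{\mathcal E_\ell\}.\tag{18}$$

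Fix the noise and $X'$, and average over the independent weights. Suppose that $X'$ differs from $x$ on $\alpha_\ell(d+1)>0$ edges at $\ell$. The constraints for $x$ and $X'$ prescribe the sum of the weights on these edges and the sum of the other weights. The second block contains $w_0$, so it is nonempty. By (14) and (15), the factor of $\ell$ has mean at most $F_\ell/\Lambda$, where
$$F_\ell=\frac{\mathbb E_Z\,e^{f(\sqrt{\tau(\ell)}Z)}+o(1)}{\sqrt{4\alpha_\ell(1-\alpha_\ell)}}$$
and $\tau(\ell)$ is the variance in (14) for these two blocks. Put $F_\ell=0$ if $\alpha_\ell=0$. In all cases $F_\ell\le d$ for large $d$.

The variable $F_\ell$ depends only on the independent pairs $(\zeta_i,X_i')$ on the edges at $\ell$. Finner's inequality (Finner, 1992) states that $\mathbb E\prod F_\ell\le\prod\|F_\ell\|_2$ for nonnegative functions of independent variables, provided each variable enters at most two of the functions. It applies here.

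Suppose that $\ell\in A$ has at most $d^{3/4}$ edges to $B$. On each of its other edges, $\xi_i=x_iX_i'$ satisfies $\mathbb E\xi_i=\mathbb E\xi_i\zeta_i=u$. The two block indicators span the same space as the vectors $\mathbf 1$ and $\xi$, where $\xi_0=1$. By Hoeffding's inequality, with probability $1-e^{-\Omega(\sqrt d)}$,
$$\alpha_\ell=\frac{1-u}2+O(d^{-1/4}),\qquad\tau(\ell)=u-\frac{2u^2}{1+u}+O(d^{-1/4})=\tau_2+O(d^{-1/4}).$$
By (12) and the bound $F_\ell\le d$, such a vertex has $\|F_\ell\|_2\le e^{\kappa_\infty(u)+\eta}$ for large $d$. There are at most $d^{1/4}|B|$ other vertices in $A$, and for them we use $\|F_\ell\|_2\le d$.

By the choice of $\Lambda$, the right side of (18) is now at most
$$\exp\Big(2\eta L-3\eta|A|-\big(\gamma-\|f\|_\infty-d^{1/4}\ln d\big)|B|\Big)\le e^{-\eta L-\sqrt d\,|B|}.$$
The sum over all $A$ is at most $e^{-\eta L}(1+e^{-\sqrt d})^L\le e^{-\eta L/2}$. Together with Step 6, this is the bound on rivals required in Step 4. ∎

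## 7 Conclusions and Final Remarks

Every real linear constraint on binary patterns costs a fixed amount of capacity, and Theorem 1 gives the least possible amount at each flip probability. A memory that is close to the Shannon capacity must therefore lie in a subspace of almost full dimension. With small clusters, exact recall needs about $(1+C)n/\Delta$ constraints. For erasures, and for flips with $p\ge p^*$, their price accounts for the whole gap to capacity to leading order.

Some questions remain. We expect (2) to hold for $p<p^*$ as well, because duplications cover too few neurons to help with the count in Lemma 5, but we have not proved it. We have not determined $R_{\dim}(r)$ for $r<1/2$, or for fixed $r\in(1/2,1)$ when $p>p^*$. Our results concern binary neurons only. Finally, the construction uses weights exponential in $\Delta$ and maximum likelihood recall. We do not know whether the sequential peeling algorithm of Karbasi et al. (2014) can reach a gap of order $1/\Delta$.
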